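# A GAP THEOREM FOR THE DENOMINATORS OF A MULTIPLE OBJECTIVE FRACTIONAL PROBLEM

Claude

*Autonomous unpublished manuscript*

A polyhedral surface with positive normals is to be approximated within $\varepsilon$ by the efficient frontier of a concave-convex fractional problem with $k$ objectives. Let $\kappa$ be the least factor by which the denominators must vary. For $k=3$, either the surface is exactly the frontier of a linear fractional problem or $\log\kappa$ has exact order $\log(1/\varepsilon)$. For $k\ge4$ and a surface in general position, either $\kappa$ is at most polynomial in $1/\varepsilon$ or $\log\kappa$ has exact order $1/\varepsilon$. In each case a finite test decides between the alternatives.

## 1. Introduction

Weir [12] studied proper efficiency and duality for the maximization of several ratios of concave to convex functions. The denominators there are assumed bounded, and their size enters when a multiplier inequality is converted into a bound on tradeoffs. Boundedness matters even for linear fractional problems; see Choo [2] and Huong and Yen [6]. If the denominators are constant, the efficient frontier lies on the boundary of a convex set. It is therefore natural to ask how much they must vary to produce a prescribed nonconvex frontier to a prescribed accuracy.

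Earlier work starts from the problem and describes its solutions. Choo and Atkins [3] analysed the bicriteria linear fractional case, and Malivert and Popovici [8] showed that its frontier is a piecewise linear fractional curve. For more objectives there are results on connectedness [4], computation [7] and approximation of the frontier [11]. The inverse question about the size of the denominators does not appear to have been considered.

This paper treats that question for polyhedral surfaces with positive normals. A factor $\exp(C/\varepsilon)$ always suffices for accuracy $\varepsilon$. With four or more objectives, a single saddle formed by four hyperplanes can already force this worst rate. For surfaces in general position we determine exactly when the worst rate occurs, and show that otherwise a power of $1/\varepsilon$ suffices (Theorem 9). With three objectives no assumption on position is needed: a power of $1/\varepsilon$ always suffices, and a positive power is necessary unless the surface is exactly a frontier (Theorem 14). The lower bounds hold for nonlinear problems in any number of variables, while the upper bounds are achieved by linear fractional problems.

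Our starting point is the inequality in the proof of Theorem 4 of [12], which uses Dinkelbach's parametrization [5]. Reading it backwards to construct a problem is in the spirit of Afriat [1]. The lower bounds adapt a familiar device of geometric analysis, that of rescaling where an almost monotone quantity is almost constant.

## 2. Efficient frontiers and multipliers

Products, quotients, logarithms and exponentials of vectors are taken coordinatewise, and a dot denotes the inner product. We write $\mathbf 1=(1,\dots,1)$, $|z|=\max|z_i|$ and $\operatorname{osc}a=\max a_i-\min a_i$. The relation $u\propto v$ means that $u$ is a positive multiple of $v$.

Consider the problem

(FP) 'maximize' $F(x)=\big(f_1(x)/g_1(x),\dots,f_k(x)/g_k(x)\big)$ subject to $x\in S$.

Here $S$ is a nonempty compact convex subset of some $R^n$, each $f_i\ge0$ is concave, each $g_i>0$ is convex, and all are continuous. The problem is called (LFP) if the functions are affine and $S$ is a polytope. Its *frontier* is the image of its efficient set. Its *spread* is $\max_i(\max_Sg_i/\min_Sg_i)$. Put
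$$Y(F)=\{z\ge0: z\le F(x)\text{ for some }x\in S\}.$$

Let $H\subset R^k$ be the graph of a continuous piecewise affine function $\varphi$ on $R^{k-1}$, with $\varphi(0)>0$ and with all partial derivatives negative. Fix a subdivision of $H$ into a finite complex of convex polyhedra. Each *facet* $\sigma$, of dimension $k-1$, has a normal $\nu^\sigma>0$ with $\nu^\sigma\cdot\mathbf 1=1$. A face of dimension $k-2$ is a *wall*. A wall is *flat* if its two facets are coplanar. Otherwise it is a *ridge* or a *valley*, according as each facet lies below or above the hyperplane of the other.

The surface to be approximated is $E=H\cap R^k_+$. Radial projection maps it homeomorphically onto a simplex. Every chord of $H$ is orthogonal to a convex combination of the normals, so there is $\alpha>0$ with

$$\max_j(z_j-w_j)\ge\alpha|z-w|\qquad(z,w\in H).\tag{1}$$

Let $Y$ be the part of $R^k_+$ on or below $H$. The frontier of (FP) is $E$ exactly when $Y(F)=Y$. We say that (FP) is *within $\varepsilon$ of $E$* if the Hausdorff distance between $Y(F)$ and $Y$ is at most $\varepsilon$. Let $\kappa(\varepsilon)$ be the infimum of the spreads of all such problems. Bounds on $\kappa(\varepsilon)$ are asserted for all sufficiently small $\varepsilon>0$, and $C$ denotes a positive constant depending on $H$.

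Write $\ell(t)=e^t/(1+e^t)$.

**LEMMA 1.** *If (FP) is within $\varepsilon$ of $E$, then there are vectors $b(z)\in g(S)$ and nonzero vectors $\mu(z)\ge0$ such that*

$$\mu(z)b(w)\cdot(w-z-2\varepsilon\mathbf 1)\le0\qquad(z,w\in E).\tag{2}$$

*Let $z,w\in E$ lie in a facet with normal $\nu$. Suppose that the coordinate box with corners $z,w$, projected along $\mathbf 1$ onto the hyperplane of this facet, lies in $E$. Then, with $a=\log(b(w)/b(z))$,*

$$\sum_i\nu_i(w_i-z_i)\,\ell(t+a_i)\le2\varepsilon\qquad(t\in R).\tag{3}$$

Proof. Choose $x_w$ with $F(x_w)\ge w-\varepsilon\mathbf 1$ and put $b(w)=g(x_w)$. No point of $Y$ exceeds $z$ in every coordinate, so the concave functions $f_i-(z_i+\varepsilon)g_i$ are nowhere all positive. By the generalized Gordan theorem [9], some nontrivial nonnegative combination of them is nonpositive on $S$. Take its coefficients as $\mu(z)$ and evaluate at $x_w$ to get (2).

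Put $y_i=z_i+(w_i-z_i)\ell(t+a_i)$, so that $(b(z)+e^tb(w))y=b(z)z+e^tb(w)w$. By (2),
$$\mu(z')(b(z)+e^tb(w))\cdot(y-z'-2\varepsilon\mathbf 1)\le0\qquad(z'\in E).$$
Taking $z'=y-\theta\mathbf 1$, where $\theta=\nu\cdot(y-z)$, gives $\theta\le2\varepsilon$. □

**LEMMA 2.** *Let $w^j\ge0$ and $b^j>0$ be finitely many vectors. Suppose that for each $z\in E$ there is $\mu(z)>0$ with $\mu(z)b^j\cdot(w^j-z)\le0$ for all $j$. Then the problem (LFP) on the standard simplex with*
$$f(x)=\sum_jx_jb^jw^j,\qquad g(x)=\sum_jx_jb^j$$
*has $Y(F)\subset Y$. The values of $F$ include the convex hull of any set of the $w^j$ having the same $b^j$.*

Proof. We have $\mu(z)g(x)\cdot(F(x)-z)\le0$, so $F(x)$ cannot equal $\theta z$ with $z\in E$ and $\theta>1$. The last assertion is immediate. □

**THEOREM 3.** *For every $k$ and $H$, $\kappa(\varepsilon)\le\exp(C/\varepsilon)$.*

Proof. Let the $v^j$ form a finite $\varepsilon$-net in $E$. Put $L=k/(\alpha\varepsilon)$ and
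$$w^j=\max(v^j-\varepsilon\mathbf 1,0),\qquad b^j=\exp(-Lv^j),\qquad\mu(z)=\exp(Lz).$$
The inequality in Lemma 2 is clear if $w^j\le z$. Otherwise $|v^j-z|>\varepsilon$, so by (1) one of its terms is at most $-\alpha\varepsilon$. Each other term is at most $\max_uue^{-Lu}\le1/L$, and the inequality again holds. The resulting problem is within $2\varepsilon$ of $E$ and has spread at most $\exp(C/\varepsilon)$. □

Better bounds come from piecewise constant multipliers. A *system* is a subdivision of $E$ into finitely many $(k-1)$-dimensional polytopes $\sigma$, called cells, together with vectors $\mu^\sigma,b^\sigma>0$. A pair $(z,w)$ is *valid* if $\mu^\sigma b^\tau\cdot(w-z)\le0$ whenever $z\in\sigma$ and $w\in\tau$.

An *adjustment* cuts the cells by a hyperplane $z_i=t$ and, on the side $z_i\ge t$, multiplies $\mu_i$ and divides $b_i$ by some $M\ge1$. This can only decrease the term $\mu_i^\sigma b_i^\tau(w_i-z_i)$. Thus adjustments preserve valid pairs, and they commute. Call $p\in E$ *good* if finitely many adjustments make all pairs near $(p,p)$ valid, and *bad* otherwise.

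**LEMMA 4.** *If some system has no bad points, then $E$ is the frontier of a problem (LFP). If some system has finitely many bad points, then $\kappa(\varepsilon)\le\varepsilon^{-C}$.*

Proof. If $z\ne w$, then by (1) there are $j,t$ with $w_j<t<z_j$. One large adjustment makes all pairs near $(z,w)$ valid. Hence finitely many adjustments suffice for any compact set of pairs containing no $(p,p)$ with $p$ bad. If there are no bad points, make all pairs valid and apply Lemma 2 to the vertices of the cells.

For each bad point $p$, choose $r>0$ so that, within distance $2r$ of $p$, the cells are cones with apex $p$ and there is no other bad point. A finite family of adjustments makes valid all pairs with
$$r/2\le\max(|z-p|,|w-p|)\le r.$$
The same family, contracted towards $p$ by $2^{-j}$, does this with $2^{-j}r$ in place of $r$. Apply these families for all $j\ge0$ with $2^{-j}r\ge\varepsilon$. Apply one further family for the pairs at distance at least $r$ from each bad pair $(p,p)$.

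Now $(z,w)$ is valid whenever $w$ is at distance at least $\varepsilon$ from the bad points. We have used $O(\log(1/\varepsilon))$ adjustments with bounded factors. Lemma 2, applied to an $\varepsilon$-net of these points $w$, gives a problem within $3\varepsilon$ of $E$ with spread at most $\varepsilon^{-C}$. □

## 3. Slowly varying denominators

Call $c\in R^k$ *irreducible* if $\sum c_i=0$ but no nonempty proper subsum vanishes. Put $\Psi_a(t)=\sum c_i\ell(t+a_i)$.

**LEMMA 5.** *If $c$ is irreducible and $\delta>0$, there is $\eta>0$ such that $\operatorname{osc}a\ge\delta$ and $\sup\Psi_a\le\eta$ imply $c\cdot a\le-\eta$.*

Proof. Otherwise there are $a^n$ with $\operatorname{osc}a^n\ge\delta$, $\sup\Psi_{a^n}\le1/n$ and $c\cdot a^n>-1/n$. We may assume that $a^n_1=0$ and that all differences $a^n_i-a^n_j$ converge in $[-\infty,\infty]$.

Suppose $a^n$ has a finite limit $a$. Then $\Psi_a\le0$ and $\int\Psi_a=c\cdot a\ge0$, so $\Psi_a=0$. Distinct translates of $\ell$ are linearly independent, since as rational functions of $e^t$ they have distinct poles. Thus $c$ sums to zero on each level set of the nonconstant vector $a$, a contradiction.

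In the remaining case, group the indices into classes $I_1,\dots,I_r$, $r\ge2$, within which the differences are bounded. Order the classes by decreasing $a^n_i$. Taking $-t$ in the middle of the $j$th gap shows that the sum $s_j$ of $c$ over $I_1\cup\dots\cup I_j$ is nonpositive, hence negative, for $j<r$. Summation by parts gives
$$c\cdot a^n=\sum_{j<r}s_j\,(\text{length of the }j\text{th gap})+O(1)\to-\infty,$$
again a contradiction. □

Let $p\in E$. The tangent cone $K$ of $H$ at $p$ is the union of the cones $K_\sigma$ generated by $\sigma-p$, for the facets $\sigma\ni p$. An open orthant $O$ is *available* at $p$ if $p+v\ge0$ for all small $v\in O$. We treat two situations together.

(I) The point $p>0$ is relatively interior to a face $\Gamma$, the vector $d$ is parallel to $\Gamma$, and $\nu^\sigma d$ is irreducible for every facet $\sigma\supset\Gamma$. Put $T_tz=z+td$, $u(z)=d$ and $\Lambda(\varepsilon)=1/\varepsilon$. Let $\Omega$ be the union of the relative interiors of the $K_\sigma$.

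(II) Here $k=3$ and $O$ is an available orthant meeting $K$. Put $T_tz=e^tz$, $u(z)=z$ and $\Lambda(\varepsilon)=\log(1/\varepsilon)$. Let $\Omega$ be the same union, intersected with $O$.

In both cases $T_t$ preserves $\Omega$ and the normal $\nu(z)$, and $\nu(z)u(z)$ is irreducible for $z\in\Omega$.

For positive vectors write $v_n\sim v_n'$ if $\operatorname{osc}\log(v_n/v_n')\to0$. A *limit direction* of $v_n$ is a cluster point of $v_n/|v_n|$.

**LEMMA 6.** *In either situation, suppose that $\liminf_{\varepsilon\to0}\log\kappa(\varepsilon)/\Lambda(\varepsilon)=0$. Then there are a countable dense set $D\subset\Omega$ and vectors $b_n(z)>0$, $z\in D$, with the following properties.*

*(a) Given $z_0\in\Omega$ and $\delta>0$, all $z,w\in D$ sufficiently near $z_0$ satisfy*
$$\limsup_n\operatorname{osc}\log(b_n(w)/b_n(z))\le\delta.$$

*(b) If $z,w\in D$ and $\omega$ is a limit direction of $\nu(z)b_n(w)/b_n(z)$, then $\omega\cdot(T_{q'}w-T_qz)\le0$ for all rational $q,q'$.*

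Proof. Take problems within $\varepsilon_n\to0$ of $E$ whose spreads satisfy $\log\kappa_n=o(\Lambda(\varepsilon_n))$. Let $\tilde b_n,\tilde\mu_n$ be given by Lemma 1.

In (I) choose integers $m_n$ with $1+\log\kappa_n=o(m_n)$ and $m_n\varepsilon_n\to0$, and put $r_n=(\varepsilon_n/m_n)^{1/2}$. In (II) put $m_n=\lfloor\frac13\log(1/\varepsilon_n)\rfloor$ and $r_n=\varepsilon_n^{2/3}$. In both cases $1+\log\kappa_n=o(m_n)$ and $\varepsilon_n/r_n\to0$. Also $r_nT_tz\to0$ uniformly for $0\le t\le m_n$ and $z$ in a compact subset of $\Omega$, so the points $p+r_nT_tz$ eventually lie in $E$.

Fix $z\in\Omega$ and put
$$c=\nu(z)u(z),\qquad\beta_n(t)=\log\tilde b_n(p+r_nT_tz).$$
Let $h$ be the reciprocal of an integer, so small that the box with corners $z,T_hz$ projects into $\Omega$. For large $n$, (3) applies to each increment $a=\beta_n(t+h)-\beta_n(t)$, $t=0,h,\dots,m_n-h$. It gives $\sup\Psi_a\le2\varepsilon_n/(r_nh)\to0$.

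Fix $\delta>0$. By Lemma 5, the increments with $\operatorname{osc}a\ge\delta$ have $c\cdot a\le-\eta$. The same lemma, with arbitrarily small $\delta$, shows that all increments have $c\cdot a\le o(1)$, uniformly. The sum of the numbers $c\cdot a$ telescopes, and is at least $-\sum|c_i|\log\kappa_n=-o(m_n)$. Hence only $o(m_n)$ increments have $\operatorname{osc}a\ge\delta$.

Consequently, for each rational $q$ and each $\delta>0$, all but $o(m_n)$ integers $t\in[0,m_n]$ satisfy $\operatorname{osc}(\beta_n(t+q)-\beta_n(t))<\delta$. Let $D$ be countable, dense and invariant under $T_q$ for rational $q$. By a diagonal argument there are integers $t_n\in[0,m_n]$ for which $b_n(z)=\tilde b_n(p+r_nT_{t_n}z)$ satisfies

$$b_n(T_qz)\sim b_n(z)\qquad(z\in D,\ q\text{ rational}).\tag{4}$$

Define $\mu_n$ likewise. For fixed points of $\Omega$ and large $n$, (2) and (3) hold for $b_n,\mu_n$ with $\varepsilon_n/r_n$ in place of $\varepsilon$.

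To prove (a), put $c=\nu(z_0)u(z_0)$ and $a_n=\log(b_n(w)/b_n(z))$. Fix a small rational $h>0$, and apply (3) to the pairs $(T_hz,w)$ and $(T_{-h}z,w)$. As $z,w\to z_0$, the vectors $w-T_{\pm h}z$ tend to nonzero multiples of $u(z_0)$ of opposite signs. With (4), this gives
$$\limsup_n\ \sup_t|\Psi_{a_n}(t)|=O(|z-z_0|+|w-z_0|).$$
Lemma 5, applied to both $c$ and $-c$, yields (a).

Next let $\lambda$ be a limit direction of $\mu_n(z)b_n(z)$. By (2) and (a), $\lambda\cdot(w-z)\le o(|w-z|)$ as $w\to z$ in $D$. Thus $\lambda\propto\nu(z)$. Hence $\mu_n(z)$ is eventually positive and $\mu_n(z)\sim\nu(z)/b_n(z)$. Now (b) follows from (4) and from (2) for the pair $(T_qz,T_{q'}w)$. □

## 4. Four or more objectives

A face $\Gamma$ of positive dimension is in *general position* if it contains a point $p>0$ and is parallel to a vector $d$ with $\nu^\sigma d$ irreducible for every facet $\sigma\supset\Gamma$. We say that $H$ is in general position if every face of positive dimension that meets $E$ is.

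Call a face $\Gamma$ *factorable* if there are vectors $b^\sigma>0$, one for each facet containing $\Gamma$, such that

$$\frac{\nu^\sigma b^\tau}{b^\sigma}\cdot(w-z)\le0\qquad(\sigma,\tau\supset\Gamma,\ z\in\sigma,\ w\in\tau).\tag{5}$$

**LEMMA 7.** *Let $\sigma,\tau$ share a wall parallel to $d$, with $\nu^\sigma d$ irreducible. Let $\omega,\omega'\ge0$ be nonzero, with $\omega\omega'=\theta\nu^\sigma\nu^\tau$ for some $\theta\ge0$. Suppose that*
$$\omega\cdot(w-z)\le0\le\omega'\cdot(w-z)\qquad(z\in\sigma,\ w\in\tau).$$
*Then $\omega\propto\nu^\tau$ if the wall is a valley, and $\omega\propto\nu^\sigma$ otherwise.*

Proof. Both $\omega$ and $\omega'$ are normal to the wall. Its normal space has a basis $\nu^\sigma,\nu^\sigma\rho$. The irreducible vector $\nu^\sigma d$ is orthogonal to $\mathbf 1$ and to the nonconstant vector $\rho$, so $\rho$ has at least three distinct entries.

Write $\omega/\nu^\sigma$, $\omega'/\nu^\sigma$ and $\nu^\tau/\nu^\sigma$ as $P(\rho)$, $P'(\rho)$ and $Q(\rho)$, with nonzero polynomials of degree at most one. Then $PP'=\theta Q$ at three points, hence identically. So one of $P,P'$ is constant and the other is a multiple of $Q$. Thus $\omega\propto\nu^\sigma$ or $\omega\propto\nu^\tau$. The inequality $\omega\cdot(w-z)\le0$ excludes the first at a valley and the second at a ridge. □

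It follows that, at a face in general position, every solution of (5) obeys the rule

$$b^\tau\propto b^\sigma\nu^\tau/\nu^\sigma\ \text{ across a valley},\qquad b^\tau\propto b^\sigma\ \text{ across any other wall}.\tag{6}$$

The facets containing a face are connected through the walls containing it. So (6) determines the $b^\sigma$ up to scalars and a common vector factor, neither of which affects (5). Factorability is then a finite test: (6) must be consistent, and its solution must satisfy (5).

**THEOREM 8.** *If some face of positive dimension is in general position and is not factorable, then $\log\kappa(\varepsilon)\ge1/(C\varepsilon)$.*

Proof. Suppose not, and apply Lemma 6 in situation (I) to this face $\Gamma$. Every $\omega$ in (b) satisfies $\omega\cdot d=0$ and $\omega\cdot(w-z)\le0$.

Fix a facet $\sigma\supset\Gamma$ and a point $z_\sigma\in D\cap K_\sigma$. Scale $b_n(z)/b_n(z_\sigma)$ to have first coordinate $1$. By (a) and connectedness, a subsequence converges on $D\cap K_\sigma$ to a positive function $v$. By (a) again, $v$ extends continuously to the relative interior of $K_\sigma$. We claim that $v$ is constant.

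Put $c=\nu^\sigma d$. Let $U,U'\subset\mathbb C^k$ be the spans of the vectors $v(z)$ and $1/v(z)$ respectively. Since $\omega\cdot d=0$, we have $c\cdot(xy)=0$ for $x\in U$ and $y\in U'$, the product being bilinear. Consider the algebraic set
$$V=\{(x,y)\in U\times U':xy=\mathbf 1,\ x_1=1\}.$$
If $V$ were unbounded, it would contain points $(x^j,1/x^j)$ with $x^j/|x^j|\to\xi\in U$, where the support $I$ of $\xi$ is nonempty and proper. Then
$$0=|x^j|\;c\cdot(\xi/x^j)\to\sum_{i\in I}c_i,$$
contradicting irreducibility. Thus $V$ is compact. A compact analytic subvariety of complex Euclidean space is finite [10, Theorem 14.3.1]. Hence the continuous function $v$ takes finitely many values, and the claim follows.

Do this for each $\sigma\supset\Gamma$ and put $b_n^\sigma=b_n(z_\sigma)$. Every limit direction $\omega$ of $\nu^\sigma b_n^\tau/b_n^\sigma$ now satisfies $\omega\cdot(w-z)\le0$ for all $z\in\sigma$ and $w\in\tau$.

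For adjacent facets, let $\omega'$ be a simultaneous limit direction of $\nu^\tau b_n^\sigma/b_n^\tau$. Lemma 7 applies, and shows that the $b_n^\sigma$ satisfy (6) with $\sim$ in place of $\propto$. For a fixed facet $\sigma_0\supset\Gamma$, it follows that $b_n^\sigma/b_n^{\sigma_0}\sim b^\sigma$ for certain fixed vectors $b^\sigma>0$. These satisfy (5), a contradiction. □

**THEOREM 9 (Gap Theorem).** *Let $k\ge4$ and let $H$ be in general position.*

*(i) If every face of positive dimension meeting $E$ is factorable, then $\kappa(\varepsilon)\le\varepsilon^{-C}$. If the vertices of $H$ in $E$ are also factorable, then $E$ is the frontier of a problem (LFP).*

*(ii) If some face of positive dimension meeting $E$ is not factorable, then*
$$\frac1{C\varepsilon}\le\log\kappa(\varepsilon)\le\frac C\varepsilon.$$

Proof. Part (ii) follows from Theorems 3 and 8.

For (i), let $E^\circ$ be the set of strictly positive points of $E$ that are not vertices of $H$. It is homeomorphic to an open simplex of dimension at least three with finitely many points removed, so it is simply connected. Regard positive vectors modulo scalars. Near each point of $E^\circ$, (6) has a solution, unique up to a common factor. Continuation along paths therefore gives a solution on all of $E^\circ$. It assigns a single $b^\sigma$ to each facet meeting $E$, because the strictly positive part of such a facet is nonempty and convex.

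Take the cells $\sigma\cap E$, with $\mu^\sigma=\nu^\sigma/b^\sigma$. Every wall meeting $E$ is in general position, so our solution obeys (6) across it. By Lemma 7, so does any solution of (5) at a face of that wall. Hence our solution satisfies (5) at every factorable face meeting $E$. Only nonfactorable vertices can be bad, and Lemma 4 applies. □

**COROLLARY 10.** *Let $k\ge4$ and let $H$ be in general position. Suppose that the facets meeting $E$ are simplices, and that the coordinates of their vertices are algebraically independent over the rationals. If some point of $E$ lies on both a ridge and a valley, then $\log\kappa(\varepsilon)$ has exact order $1/\varepsilon$. Otherwise $\kappa(\varepsilon)$ is bounded.*

Proof. No wall meeting $E$ is flat. If the walls containing a face are all ridges, its tangent cone is the graph of a concave function, and $b^\sigma=\mathbf 1$ solves (5). If they are all valleys, $b^\sigma=\nu^\sigma$ does. This gives the second assertion.

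If $p\in E$ lies on a ridge and a valley, then some simplex $\sigma$ has both a ridge and a valley through $p$. These meet in a face $\Gamma$ of dimension $k-3$. Following (6) once around $\Gamma$ requires
$$\prod_{\tau\supset\Gamma}(\nu^\tau)^{n_\tau}\propto\mathbf 1,$$
with integers $n_\tau$ and $n_\sigma=\pm1$. By algebraic independence, this would have to hold identically in the vertices. But a vertex of $\sigma$ outside $\Gamma$ can be moved within the hyperplane of the neighbouring facet so that, of these normals, only $\nu^\sigma$ changes. So $\Gamma$ is not factorable. □

**EXAMPLE 11.** Let $H$ be the nearly flat surface
$$z_1+z_2+z_3+z_4+\tfrac1{100}\big(|2z_1-z_2|-|2z_2-z_3|\big)=1.$$
Its four facets meet in a line with direction $d=(1,2,4,-7)$, which contains positive points. Scale the normals to have last coordinate $1$. Each subsum of $\nu^\sigma d$ is within $0.12$ of the corresponding subsum of $d$, so the line is in general position. Consistency of (6) in the second and fourth coordinates would require $0.97\times1.03=0.99\times1.01$, which is false. By Theorems 3 and 8, $\log\kappa(\varepsilon)$ has exact order $1/\varepsilon$. If either absolute value is deleted, Lemma 2 shows that $E$ is exactly a frontier.

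## 5. Three objectives

Let $k=3$ and $p\in E$, and let $O$ be an available orthant meeting the tangent cone $K$. Number the coordinates so that $O$ has signs $(+,-,-)$ or $(-,+,+)$. The rays of $K$ in $O$ are parametrized by $s=\log(v_2/v_3)\in R$, where $v$ is a point of the ray. The quantity $N(s)=\log(\nu_2/\nu_3)$ is a step function. For the signs $(+,-,-)$ it jumps down at ridges and up at valleys. For $(-,+,+)$ the reverse holds.

Call $p$ *separated* if the following holds in every such orthant:

> (7) On each interval containing an upward jump of $N$, the sizes of the downward jumps add up to at most the length of the interval.

If $p$ is not a vertex of $H$, then $N$ has at most one jump, so $p$ is separated.

Scale $\nu,\mu,b$ to have first coordinate $1$, and delete that coordinate. Put $\xi(s)=(|v_2|,|v_3|)/|v_1|$, so that $\nu(s)\cdot\xi(s)=1$. For the signs $(+,-,-)$, the conditions $\mu b\propto\nu$ and $\mu(z)b(w)\cdot w\le0\le\mu(z)b(w)\cdot z$ become

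$$\mu(s)b(s)=\nu(s),\qquad\mu(s)b(s')\cdot\xi(s')\ \ge\ 1\ \ge\ \mu(s)b(s')\cdot\xi(s).\tag{8}$$

For $(-,+,+)$ they take the same form once the names $\mu$ and $b$ are exchanged. In both cases (6) then says that $\mu$ changes only at the downward jumps of $N$, and $b$ only at the upward jumps.

**LEMMA 12.** *If (8) has a positive solution on a dense set of parameters that avoids the jumps, then (7) holds. Conversely, if (7) holds, the step functions given by (6) satisfy (8).*

Proof. ($\Rightarrow$) Put $A=\log(\mu_2/\mu_3)$ and $B=\log(b_2/b_3)$, so that $N=A+B$. For plane vectors,
$$(x\cdot y)(x'\cdot y')-(x\cdot y')(x'\cdot y)=\det(x,x')\det(y,y').$$
Apply this with $(x,y)=(\mu\xi,b)$ and then with $(x,y)=(b\xi,\mu)$, evaluated at two parameters. For an increment $\Delta s>0$, (8) gives

$$(\Delta s+\Delta A)\Delta B\ge0,\qquad(\Delta s+\Delta B)\Delta A\le0.\tag{9}$$

These are incompatible with $\Delta A>0$, so $A$ is nonincreasing. Thus $B=N-A$ is nondecreasing between jumps. If $\Delta B<0$, the first inequality gives $\Delta A<0$, and the second then gives $\Delta B\ge-\Delta s$. So $B$ cannot jump down, and it is nondecreasing throughout.

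Over an interval with endpoints in the dense set, $-\Delta A$ is therefore at least the total of the downward jumps of $N$. If the interval contains an upward jump, then $\Delta B>0$, and (9) gives $-\Delta A\le\Delta s$. This proves (7).

($\Leftarrow$) At a downward jump $s_0$, the change in $\mu$ is orthogonal to $b\xi(s_0)$ and has signs $(-,+)$. The logarithm of the ratio of the coordinates of $b\xi$ is $s+B(s)$, which is increasing. So the change in $\mu$ has nonpositive product with $b\xi(s')$ if $s'>s_0$, and nonnegative product if $s'<s_0$. Hence $\mu(s)\cdot b\xi(s')$ is least at $s=s'$, where it equals $1$.

At an upward jump $s_0$, the change in $b$ is orthogonal to $\mu\xi(s_0)$ and has signs $(+,-)$. Its product with $\mu\xi(s)$ has the sign of $s+A(s)-s_0-A(s_0)$. By (7), this is nonnegative for $s>s_0$ and nonpositive for $s<s_0$. Hence $b(s')\cdot\mu\xi(s)$ is greatest at $s'=s$, where it equals $1$. □

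**LEMMA 13.** *For $k=3$ there is a system in which every separated point is good.*

Proof. We construct $b$, with $\mu=\nu/b$, having two properties.

(a) Rule (6) holds across each edge not lying in a plane $z_i=$ constant.

(b) Across an edge in a plane $z_i=$ constant, the ratio of the other two coordinates of $b$ is unchanged.

The direction of an edge as in (b) determines the corresponding ratio for $\nu$. So (b) then holds for $\mu$ also, and (6) across such an edge implies (b).

Cut $H$ by planes $z_3=$ constant through all its vertices and all its horizontal edges. In each slab the pieces of facets are linearly ordered, so $b$ can be defined there by (6). Each cutting plane meets $H$ in a graph over the $z_1$ axis. On this graph, the values of $b_1/b_2$ from above and from below are step functions of $z_1$. Working upwards, multiply $b_1$ in each slab by a step function of $z_1$ to make them agree. This introduces jumps only in $b_1$, across planes $z_1=$ constant. So (a) and (b) hold. Restrict the result to $E$.

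Take a separated point $p$ as origin, and make the three adjustments at the planes $z_i=0$ with a common factor $M$. Near $p$ the cells are sectors, each in one closed orthant. By (a) and Lemma 12,

$$\mu^\sigma b^\tau\cdot w\le0\le\mu^\sigma b^\tau\cdot z\qquad(z\in\sigma,\ w\in\tau)\tag{10}$$

when $\sigma$ and $\tau$ lie in the same orthant. It suffices to prove (10) for all $\sigma,\tau$ at $p$ when $M$ is large. Reflecting in the origin and exchanging $\mu$ with $b$ interchanges the two inequalities. So we consider only the first, and may take $w$ to be a generator of an edge of $\tau$.

If some coordinate is negative at $w$ and positive on $\sigma$, its term is multiplied by $M$, while no positive term grows. The inequality then holds for large $M$.

Suppose $w$ lies in the closed orthant of $\sigma$ but $\tau$ does not. Then $w$ is a common edge of $\tau$ and a cell $\tau'$ in that orthant. By (b), $b^\tau w\propto b^{\tau'}w$, and the inequality follows from that for $\sigma,\tau'$.

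In the remaining case we may renumber so that $\sigma$ has signs $(+,-,-)$ and $w_1\ge0$, $w_2<0$, $w_3>0$. The third term tends to zero as $M\to\infty$, and the others are unchanged. Writing $m=\mu_1/\mu_2$ and $\beta=b_1/b_2$, we need
$$m^\sigma\beta^\tau w_1+w_2<0.$$
This is clear if $w_1=0$. Otherwise $\tau$ has signs $(+,-,+)$. Let $v$, with signs $(+,-,0)$, be the common edge of cells $\sigma_0$ and $\tau_0$ in the orthants of $\sigma$ and $\tau$. By (b), $m^{\sigma_0}=m^{\tau_0}$. Inequality (10) for $\sigma,\sigma_0$ at $v$, together with $\mu^{\sigma_0}b^{\sigma_0}\cdot v=0$, gives $m^\sigma\le m^{\sigma_0}$. Inequality (10) for $\tau_0,\tau$ at $w$ gives $m^{\tau_0}\beta^\tau w_1+w_2<0$, since $w_3>0$. The required inequality follows. □

**THEOREM 14.** *Let $k=3$. If every vertex of $H$ in $E$ is separated, then $E$ is the frontier of a problem (LFP), and $\kappa(\varepsilon)$ is bounded. Otherwise*
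$$\varepsilon^{-1/C}\le\kappa(\varepsilon)\le\varepsilon^{-C}.$$

Proof. Lemmas 4 and 13 give the first assertion and the upper bound.

Suppose that (7) fails in an available orthant $O$ at $p$, and that the lower bound is false. Apply Lemma 6 in situation (II). Each $\omega$ in (b) satisfies $\omega\cdot w\le0\le\omega\cdot z$. For either sign pattern this forces $\omega_1>0$. So, with first coordinates scaled to $1$, the sequence $b_n(w)/b_n(z)$ is bounded for all $z,w\in D$.

Fix $z_0\in D$. A subsequence of $b_n/b_n(z_0)$ converges on $D$ to a positive function $b$. Put $\mu=\nu/b$, and choose one point of $D$ on each ray that meets $D$. This gives a solution of (8) on a dense set, contradicting Lemma 12. □

**EXAMPLE 15.** With $v=z-\mathbf 1$, let $H$ be given by
$$\max\{10v_1+3v_2+v_3,\ \min(6v_1+v_2+v_3,\ 12v_1+3v_2+v_3)\}=0.$$
At $p=\mathbf 1$, in the orthant $(+,-,-)$, the function $N$ jumps down by $\log3$ at $s=-\log2$ and jumps up at $s=0$. Thus (7) fails, and $\kappa(\varepsilon)$ lies between two positive powers of $1/\varepsilon$.

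**REMARK 16.** For $k=2$, rule (6) gives a system with no bad points, so $\kappa(\varepsilon)$ is bounded. Unbounded growth therefore first occurs with three objectives, and exponential growth with four. For $k\ge4$, two cases are not settled here. One is the exact order in Theorem 9(i) when some vertex is not factorable. The other is the classification of surfaces not in general position.
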